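# A Resampling Proof of Mode Blindness: Masked Prediction and Mode Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked prediction scores a model only through its conditional distributions. Cai and Shi (2026) proved that, when the visible context pins down the mode of the data, a model with badly wrong mode weights can have exponentially small excess risk. How much machinery does this theorem need? We derive it from one use of $\log t\le t-1$, which bounds the excess risk by a multiple of the probability that resampling the masked block changes the mode. The proof has no auxiliary lemmas and handles any number of modes at once. It lowers the constant from order $c_0^{-2}$ to the optimal order $c_0^{-1}$, where $c_0$ is the lower bound on the mode weights. We also obtain their two-sided sensitivity theorem, with the original constants, from a single integral.

## 1 Introduction

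Masked prediction hides some coordinates of a sample and asks a model to predict them from the rest. Cai and Shi (2026) showed that this objective can be *mode blind*. If large contexts nearly determine the mode, a constant change in the mode weights costs only exponentially small excess risk. Their proof computes how reweighting moves the mode posterior on each context, and then estimates the resulting divergence. Can this computation be avoided?

Consider the following experiment. Draw $X$ from a reweighted model $q$, keep its visible coordinates, and refill the masked block $K$ from the data distribution $p$. Call the result $X'$. If the context pins down the mode, then $X$ and $X'$ almost always lie in the same mode. The density ratio $g=p/q$ is constant on each mode, so it almost never changes. On the other hand, $\log t\le t-1$ bounds the excess risk by the expected change in $g$:

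$$
\mathfrak D_K(p\|q)\;\le\;\mathbb E\big[g(X')-g(X)\big]\;\le\;(\max g)\,\mathbb P(\text{the mode changes}).
\tag{1}
$$

Mode blindness follows at once from Eq. (1). Our contributions are:

1. We prove the mode-blindness theorem of Cai and Shi (their Thm. 5.1) and its multimode extension (their Thm. D.1) by this one argument (Thm. 4.1).
2. We obtain the constant $4/c_0$, in place of their $6c_0^{-2}$ and $12c_0^{-2}$, and show that its order cannot be improved (Prop. 4.1).
3. We give a short proof of their two-sided sensitivity bounds (their Thm. 5.2; Thm. 4.2 below).

## 2 Related Work

**Mode blindness in masked prediction.** The setting, the assumptions and the theorems reproved here are due to Cai and Shi (2026), whose proofs are the only earlier ones we know. Their two-mode argument rests on three lemmas: a posterior logit shift (Lemma 4.1), a divergence identity for mixtures (Lemma B.2), and a pooled confidence set (Lemma B.3). It then combines two pointwise estimates of the binary KL divergence. The multimode case takes three more lemmas (D.1–D.3) and a separate proof. Eq. (1) replaces all of these. Cai and Shi also bound the probability of a mode crossing (Lemma B.4), but use that bound only to interpret their assumption. We include its one-line derivation and show that it suffices for the theorem.

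**Bottlenecks and mixture weights.** The principle that a bottleneck hides mixture weights from a local objective is well established. For score matching, see Wenliang and Kanagawa (2020) and Koehler et al. (2023). Dennehy et al. (2026) study how diffusion noise restores the lost sensitivity. Closest in spirit to Eq. (1) is the work of Jayakumar et al. (2024). They show that restrictions of a distribution to low-conductance sets, and mixtures of such restrictions, have nearly correct single-variable conditionals. Their comparison is in total variation, averaged under the metastable distribution. Here we need block KL divergence averaged under $p$.

**Elementary divergence inequalities.** Our analytic tools are standard. The first inequality in Eq. (1) is the conditional form of $D_{\mathrm{KL}}\le\chi^2$ (see Gibbs and Su, 2002). The integral used for Thm. 4.2 is, after a change of variable, the binary case of a known representation of KL divergence by $\chi^2$-divergences (see Nishiyama and Sason, 2020). The scalar bounds we draw from it also follow from Bach (2010, Prop. 1). Every estimate is derived directly below, so no cited result is needed to check the proofs.

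## 3 Problem Setup

We work in the framework of Cai and Shi (2026), stated from the outset for $M\ge2$ modes. Complete proofs are in Appx. A.

**Masks and schedules.** Let $p$ be a distribution on $\mathcal X=\mathcal A^N$, where $\mathcal A$ is finite. A mask is a set $K\subseteq[N]$, and we always write $V=[N]\setminus K$ for its visible set. The visible marginal is $p_V$, and the conditional law of the masked block is $p_K(\cdot\mid x_V)$. A schedule $\mu$ is a distribution over masks. Put

$$
v_{\min}(\mu):=\min_{K\in\operatorname{supp}\mu}|V|,
\qquad
\pi_s(\mu):=\mu(|V|\le s).
$$

**Definition 3.1 (Excess risk and modulus).** For a distribution $q$ with $\operatorname{supp}p\subseteq\operatorname{supp}q$, let

$$
\mathfrak D_K(p\|q):=\mathbb E_{X\sim p}\log\frac{p_K(X_K\mid X_V)}{q_K(X_K\mid X_V)},
\qquad
\mathfrak D_\mu(p\|q):=\mathbb E_{K\sim\mu}\,\mathfrak D_K(p\|q).
$$

The identifiability modulus $\mathfrak A^\mu_{\mathrm{TV}}(p,\varepsilon)$ is the supremum of $D_{\mathrm{TV}}(p,q)=\max_{A\subseteq\mathcal X}|p(A)-q(A)|$ over all such $q$ with $\mathfrak D_\mu(p\|q)\le\varepsilon$.

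**Modes and reweighting.** Fix a partition $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_M$ into modes of weights $w_j:=p(\mathcal X_j)>0$. For a probability vector $\boldsymbol\lambda$ with positive entries, define

$$
p^j:=p(\cdot\mid\mathcal X_j),
\qquad
q_{\boldsymbol\lambda}:=\sum_j\lambda_j\,p^j,
\qquad
\beta_{V,j}:=p(\mathcal X_j\mid X_V).
$$

The distributions $p$ and $q_{\boldsymbol\lambda}$ have the same support.

**Residual mode uncertainty.** When $M=2$, we abbreviate $w=w_1$, $\lambda=\lambda_1$, $q_\lambda=q_{\boldsymbol\lambda}$ and $\beta=\beta_{V,1}$. With $Z:=\mathbf 1\{X\in\mathcal X_1\}$, set

$$
U_V:=\operatorname{mmse}_p(Z\mid X_V)=\mathbb E_p[\beta(1-\beta)],
\qquad
U_\mu:=\mathbb E_{K\sim\mu}\,U_V .
$$

The binary KL divergence is $\mathrm{kl}(w\|\lambda):=w\log\frac w\lambda+(1-w)\log\frac{1-w}{1-\lambda}$. Logarithms are natural.

## 4 Mode Blindness and Schedule Sensitivity

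We first treat schedules whose contexts pin down the mode, and then arbitrary schedules.

### 4.1 Rare Crossings Imply Mode Blindness

The following hypothesis is Asm. D.1 of Cai and Shi. For $M=2$ it is their Asm. 5.1.

**Assumption 4.1 (Mode pinning).** There are $c_0\in(0,1/M]$, $c_1,\kappa>0$ and $s_{\mathrm{pin}}\in[N]$ such that every mode $j$ satisfies $w_j\ge c_0$ and

$$
p^j\big(1-\beta_{V,j}>e^{-\kappa|V|}\big)\le e^{-c_1|V|}
\qquad\text{whenever }|V|\ge s_{\mathrm{pin}}.
\tag{2}
$$

We write $c:=\min\{c_1,\kappa\}$.

**Theorem 4.1 (Mode blindness).** *Under Asm. 4.1, let $C:=4/c_0$, and let $\mu$ be a schedule with $v_{\min}(\mu)\ge s_{\mathrm{pin}}$. Every probability vector $\boldsymbol\lambda$ with $\min_j\lambda_j\ge c_0/2$ satisfies*

$$
\mathfrak D_\mu(p\|q_{\boldsymbol\lambda})
\;\le\;C\,\mathbb E_{K\sim\mu}\big[e^{-c|V|}\big]
\;\le\;C\,e^{-c\,v_{\min}(\mu)}.
\tag{3}
$$

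*Moreover, for all $\varepsilon\ge C\,\mathbb E_{K\sim\mu}[e^{-c|V|}]$,*

$$
\mathfrak A^\mu_{\mathrm{TV}}(p,\varepsilon)\;\ge\;(M-1)\Big(\frac1M-\frac{c_0}2\Big).
\tag{4}
$$

**Remark 4.1 (Comparison with the original statements).** For $M=2$, the allowed weights are $\lambda\in[c_0/2,1-c_0/2]$, and the right side of Eq. (4) is $(1-c_0)/2$. Since $4/c_0\le6c_0^{-2}$, this gives Thm. 5.1 of Cai and Shi in full. General $M$ gives their Thm. D.1. Note that the bound in Eq. (4) is at least $(M-1)/(2M)\ge1/4$, because $c_0\le1/M$.

The constant is optimal up to an absolute factor.

**Proposition 4.1 (Order of the constant).** *Fix $c_0\in(0,1/2]$. If Eq. (3) holds for $M=2$ with a constant $C$ depending only on $c_0$, then $C\ge1/(3c_0)$.*

### 4.2 One Integral Gives Two-Sided Sensitivity

Now let $M=2$. For $I=[a,b]\subset(0,1)$, define

$$
R_I:=\frac{b(1-a)}{a(1-b)},
\qquad
m_I:=\min_{u\in I}u(1-u),
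\qquad
c_I:=\frac4{R_I},
\qquad
C_I:=\frac{R_I}{m_I}.
$$

These are the constants of Cai and Shi, who write $e^{\delta_I}$ for $R_I$.

**Assumption 4.2 (Uncertainty at low visibility).** There are $u_0,L>0$ and a scale $s_{\mathrm{ov}}$ such that $U_V\ge u_0e^{-L|V|}$ whenever $|V|\le s_{\mathrm{ov}}$.

**Theorem 4.2 (Mode-weight sensitivity).** *If $w,\lambda\in I$, then every schedule $\mu$ satisfies*

$$
c_I\,U_\mu\,\mathrm{kl}(w\|\lambda)
\;\le\;\mathfrak D_\mu(p\|q_\lambda)\;\le\;
C_I\,U_\mu\,\mathrm{kl}(w\|\lambda).
\tag{5}
$$

*If Asm. 4.2 holds and $0\le s\le s_{\mathrm{ov}}$, then*

$$
\mathfrak D_\mu(p\|q_\lambda)\ge c_I\,u_0e^{-Ls}\,\pi_s(\mu)\,\mathrm{kl}(w\|\lambda).
\tag{6}
$$

*If Asm. 4.1 holds and $s\ge s_{\mathrm{pin}}$, then*

$$
\mathfrak D_\mu(p\|q_\lambda)\le
C_I\Big(\tfrac14\pi_s(\mu)+\mathbb E_{K\sim\mu}\big[e^{-c|V|}\mathbf 1\{|V|>s\}\big]\Big)\mathrm{kl}(w\|\lambda).
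\tag{7}
$$

**Remark 4.2 (Comparison with the original proof).** This contains Thm. 5.2 of Cai and Shi, whose version of Eq. (7) has coefficient $5/4$ on both terms. We keep their idea of comparing posterior and prior along the same reweighting path. They use a second-order Taylor formula, a variance comparison along the path, and a separate estimate for the prior. We stop at the first derivative in the odds ratio, which already contains the factor $\beta(1-\beta)$. The estimate for the prior is then the case $V=\varnothing$ of the same bound.

## 5 Conclusion

Reweighting the modes incurs excess risk only to the extent that resampling the masked block moves between them. Under mode pinning such moves are exponentially rare, and this proves mode blindness for any number of modes. Eq. (1) itself holds for every mask without pinning, so any other bound on the crossing probability also bounds the excess risk.

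### AI use statement

This paper, including its proofs, was written by an AI model.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010. arXiv:0910.4627.
- Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
- A. Dennehy, R. Muthukumar, R. Willett, and N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.
- A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *International Statistical Review*, 70(3):419–435, 2002.
- A. Jayakumar, A. Y. Lokhov, S. Misra, and M. Vuffray. Discrete distributions are learnable from metastable samples. arXiv:2410.13800, 2024.
- F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *International Conference on Learning Representations*, 2023.
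- T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5):563, 2020. arXiv:2004.11197.
- L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

## A Proofs of Statements

### A.1 Proof of Thm. 4.1

> **Proof intuition.** The excess risk is at most the expected change in $p/q$ under one resampling, and this ratio can change only when the mode does.

*Proof.* Fix $K\in\operatorname{supp}\mu$ and write $q=q_{\boldsymbol\lambda}$. On the common support let $g:=p/q$. On $\mathcal X_j$ this ratio equals $w_j/\lambda_j\in(0,2/c_0]$. Draw $X\sim q$, and form $X'$ by keeping $X_V$ and redrawing the masked block from $p_K(\cdot\mid X_V)$.

*Step 1: from excess risk to crossings.* Sum over the common support, and use $\log t\le t-1$ and $\mathbb E\,g(X)=1$:

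$$
\begin{aligned}
\mathfrak D_K(p\|q)
&=\sum_x p(x)\log\Big(g(x)\,\frac{q_V(x_V)}{p_V(x_V)}\Big)\\
&\le\sum_x q_V(x_V)\,p_K(x_K\mid x_V)\,g(x)-1
\;=\;\mathbb E\big[g(X')-g(X)\big].
\end{aligned}
$$

The difference $g(X')-g(X)$ is at most $2/c_0$, and it is zero unless the mode changes.

*Step 2: crossings are rare.* Given $X\in\mathcal X_j$, the law of $X$ is $p^j$. By Eq. (2), the mode then changes with probability

$$
\mathbb E_{p^j}[1-\beta_{V,j}]\le e^{-\kappa|V|}+e^{-c_1|V|}\le2e^{-c|V|}.
\tag{8}
$$

Hence $\mathfrak D_K(p\|q)\le(4/c_0)\,e^{-c|V|}$. Averaging over $K\sim\mu$ gives Eq. (3).

*Step 3: the modulus.* We use the same witness as Cai and Shi. Choose $j$ with $w_j\le1/M$, and set $\lambda_i=c_0/2$ for $i\ne j$. Then $\lambda_j=1-(M-1)c_0/2\ge1/2$, so Eq. (3) applies, and

$$
D_{\mathrm{TV}}(p,q_{\boldsymbol\lambda})\ge\lambda_j-w_j\ge(M-1)\Big(\frac1M-\frac{c_0}2\Big).
\qquad\blacksquare
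$$

### A.2 Proof of Thm. 4.2

> **Proof intuition.** Up to the odds ratio, the excess risk is $U_V$ times a number that does not depend on the mask. The full mask tells us the size of that number.

*Proof.* Let $r:=\frac{\lambda(1-w)}{w(1-\lambda)}$. Swapping the modes inverts $r$ and replaces $I$ by $1-I$, which has the same constants. We may therefore assume $1\le r\le R_I$.

*Step 1: one integral.* Since $q_\lambda\propto r^Zp$, conditioning on $X_V$ gives

$$
\frac{q_{\lambda,K}(X_K\mid X_V)}{p_K(X_K\mid X_V)}=\frac{r^Z}{1-\beta+\beta r}.
$$

Using $\mathbb E_p[Z\mid X_V]=\beta$, we obtain

$$
\mathfrak D_K(p\|q_\lambda)
=\mathbb E_p\big[\log(1-\beta+\beta r)-\beta\log r\big]
=\mathbb E_p\int_1^r\frac{\beta(1-\beta)}{1-\beta+\beta t}\cdot\frac{t-1}t\,\mathrm dt.
\tag{9}
$$

The second equality holds because the bracket vanishes at $r=1$ and its derivative in $r$ is the integrand at $t=r$. The denominator $1-\beta+\beta t$ lies in $[1,r]$. With $J:=\int_1^r\frac{t-1}{t}\,\mathrm dt$, every mask therefore satisfies

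$$
\frac{J\,U_V}{r}\le\mathfrak D_K(p\|q_\lambda)\le J\,U_V.
\tag{10}
$$

*Step 2: the full mask.* For $V=\varnothing$ we have $\mathfrak D_K(p\|q_\lambda)=\mathbb E_p\log(p/q_\lambda)=\mathrm{kl}(w\|\lambda)$ and $U_V=w(1-w)\in[m_I,1/4]$. In this case Eq. (10) yields

$$
4\,\mathrm{kl}(w\|\lambda)\le J\le\frac r{m_I}\,\mathrm{kl}(w\|\lambda).
$$

Insert these bounds into Eq. (10) for a general mask, use $r\le R_I$, and average over $K\sim\mu$. This proves Eq. (5).

*Step 3: the two visibility regimes.* Under Asm. 4.2, the masks with $|V|\le s$ give $U_\mu\ge u_0e^{-Ls}\pi_s(\mu)$, and Eq. (6) follows from Eq. (5).

Under Asm. 4.1, choose $j$ with $w_j\le1/2$. The inequalities in Eq. (8) hold for every $|V|\ge s_{\mathrm{pin}}$, so for such $V$,

$$
U_V=\mathbb E_p\big[\mathbf 1\{X\in\mathcal X_j\}(1-\beta_{V,j})\big]
=w_j\,\mathbb E_{p^j}[1-\beta_{V,j}]\le e^{-c|V|}.
$$

Use this bound when $|V|>s$, and $U_V\le1/4$ otherwise. Then Eq. (5) gives Eq. (7). $\blacksquare$

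### A.3 Proof of Prop. 4.1

*Proof.* Let $N=2$. Take $X_1$ to be a uniform bit, and $X_2$ a copy of $X_1$ flipped independently with probability $\eta\in(0,1/2)$. Let the two modes be the two values of $X_1$.

Any context containing $X_1$ determines the mode. For $V=\{2\}$, we have $1-\beta_{V,j}=\eta$ with $p^j$-probability $1-\eta$. Thus Asm. 4.1 holds with the given $c_0$, with $s_{\mathrm{pin}}=1$, and with $c_1=\kappa=\log(1/\eta)$.

Let $\mu$ always choose $K=\{1\}$, so that $e^{-c|V|}=\eta$. Take $\lambda=1-c_0/2$, so that $r=2/c_0-1$. The posterior $\beta$ is uniform on $\{\eta,1-\eta\}$, and Eqs. (3) and (9) give

$$
C\eta\;\ge\;\mathfrak D_K(p\|q_\lambda)
=\frac12\log\Big(1+\eta(1-\eta)\frac{(r-1)^2}r\Big).
$$

Dividing by $\eta$ and letting $\eta\to0$ yields $C\ge(r-1)^2/(2r)$. Since $c_0\le1/2$, we have $(r-1)/r\ge2/3$ and $r-1\ge1/c_0$. Hence $C\ge1/(3c_0)$. $\blacksquare$
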